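# Limits of Cluster Mismatch Certificates in Robust Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the cluster mismatch of van Dijk, Heemels and Chanfreut Palacio can be reduced. The mismatch is a sum of cluster terms that bounds the excess cost of clustered tube model predictive control (MPC) over optimal centralized control. We consider linear networks with polytopic constraints and LQR-based tube controllers. If each term uses only the data of its own cluster, we identify the least valid finite-horizon mismatch and show that no infinite-horizon one exists. The original bound cannot be improved by any constant factor. Even with the whole model available, a difference of separable upper and lower cost bounds is at least of first order in the coupling strength near the origin. This holds under a nondegeneracy condition that the original spring–damper network satisfies, although the true infinite-horizon loss is of second order. Under a small-gain condition, we construct a mismatch that bounds this loss directly. It uses the whole model only offline, and it supports online clustering with recursive feasibility and a closed-loop cost bound. Near the origin and to leading order in the coupling, it exceeds the least possible value by at most a factor equal to the maximum degree, and this factor is optimal. The comparisons near the origin average the values at opposite states.

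## I. Introduction

Coalitional MPC divides a network into separately controlled clusters and revises the division as the state evolves [2], [3]. Before splitting a cluster, a supervisor needs to know how much performance the split may cost. Ideally, it learns this from numbers that the clusters compute on their own.

Van Dijk, Heemels and Chanfreut Palacio [1] supply such a number for tube MPC. Their *cluster mismatch* is a robust upper bound on a cluster's predicted cost minus an optimistic lower bound. Its sum over a partition bounds the finite-horizon loss relative to centralized control, and minimizing this sum plus a communication penalty gives a practically stable switching rule. In their example, however, the certificate reaches $1.5\times10^{-2}$ while the excess cost stays below $2\times10^{-7}$. They leave open how much of this gap can be closed without losing feasibility and descent.

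Several lines of work bear on this question. For unconstrained linear-quadratic control, neglecting a coupling of strength $s$ costs $O(s^2)$ [4], and further suboptimality bounds are given in [5], [6]. The limits of *designing* controllers from local model data are studied in [7]. For constrained MPC, Giselsson and Rantzer [8] obtain guarantees from duality and constraint tightening, using iterations between neighbors. More recently, Rickard et al. [9] bound the cost of merged coalitions from exchanged trade plans. Wang et al. [10] give an additive, worst-case tight regret certificate for Markov decision processes with independent dynamics and coupled rewards. We know of no earlier lower bound over all cluster-wise certificates, and of no second-order one that handles coupled dynamics, constraints and switching.

In this paper, we isolate two restrictions in the construction of [1]. It uses only local model data, and it bounds the two costs separately before subtracting them. Either restriction alone prevents second-order accuracy. Removing both achieves it, although each cluster still uses only its own state online.

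For LQR-based tube controllers, our contributions are:

1. the least finite-horizon mismatch computable from local data, and its nonexistence on the infinite horizon (Theorem 1);
2. sharp pointwise lower bounds when the whole model is known, with a first-order barrier for separate cost bounds on nondegenerate, weakly coupled networks (Theorem 2 and Corollary 1); and
3. under a small-gain condition, an infinite-horizon mismatch that preserves feasibility and descent, and whose leading terms under weak coupling cannot be improved in general (Theorems 3–5).

Section II defines the certificates, and Section III proves the lower bounds. Section IV gives the new mismatch and the clustering algorithm. Section V contains the examples that establish sharpness, and Section VI concludes.

*Notation.* We write $\|x\|_M^2=x^\top Mx$, and $\rho(M)$ for the spectral radius. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. A subscript $\mathcal C$ on a vector selects the agents in $\mathcal C$, and $I_{\mathcal C}$ pads such a vector with zeros to network size. The even part of a function is $f^{\rm e}(x)=\tfrac12(f(x)+f(-x))$.

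## II. Problem Formulation

### A. Dynamics

The agents $i\in\mathcal N=\{1,\dots,N\}$ obey

$$x_i^+=A_{ii}x_i+B_{ii}u_i+\sum_{j\in\mathcal N_i}(A_{ij}x_j+B_{ij}u_j).\tag{1}$$

The neighbor sets $\mathcal N_i$ define an undirected graph of maximum degree $d$, with $d=1$ if there are no edges. The stacked system $x^+=Ax+Bu$ is stabilizable. Each agent has compact constraint sets $\mathcal X_i=\{x_i:C_{{\rm x},i}x_i\le\mathbf 1\}$ and $\mathcal U_i=\{u_i:C_{{\rm u},i}u_i\le\mathbf 1\}$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$ are block diagonal over the agents.

Let $P$ and $K$ be the Riccati matrix and gain of the centralized LQR, and put $F=A+BK$ and $\Theta=R+B^\top PB$.

### B. Cluster-Level Tube MPC

We fix a family of admissible clusters $\mathcal C\subseteq\mathcal N$ and consider only partitions $\mathcal P$ into such clusters. Each cluster evolves as

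$$x_{\mathcal C}^+=A_{\mathcal C}x_{\mathcal C}+B_{\mathcal C}u_{\mathcal C}+w_{\mathcal C},\qquad w_{\mathcal C}\in\mathcal W_{\mathcal C}:=\bigoplus_{j\notin\mathcal C}(A_{\mathcal Cj}\mathcal X_j\oplus B_{\mathcal Cj}\mathcal U_j),\tag{2}$$

with product constraint sets $\mathcal X_{\mathcal C},\mathcal U_{\mathcal C}$ and stage cost $\ell_{\mathcal C}$. We use the tube controllers of [1], [11], with LQR gains as in the numerical study of [1]. The following assumption holds throughout.

**Assumption 1.** For every admissible cluster:

1. The pair $(A_{\mathcal C},B_{\mathcal C})$ is stabilizable, with LQR quantities $P_{\mathcal C},K_{\mathcal C},F_{\mathcal C},\Theta_{\mathcal C}$.
2. The set $\mathcal E_{\mathcal C}\ni0$ is compact and convex, and $F_{\mathcal C}\mathcal E_{\mathcal C}\oplus\mathcal W_{\mathcal C}\subseteq\mathcal E_{\mathcal C}$.
3. The terminal set $\mathcal Z_{\mathcal C}$ is a compact convex neighborhood of $0$. It satisfies $F_{\mathcal C}\mathcal Z_{\mathcal C}\subseteq\mathcal Z_{\mathcal C}\subseteq\bar{\mathcal X}_{\mathcal C}:=\mathcal X_{\mathcal C}\ominus\mathcal E_{\mathcal C}$ and $K_{\mathcal C}\mathcal Z_{\mathcal C}\subseteq\bar{\mathcal U}_{\mathcal C}:=\mathcal U_{\mathcal C}\ominus K_{\mathcal C}\mathcal E_{\mathcal C}$.

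A *plan* at $x_{\mathcal C}$ is a trajectory $z_{t+1}=A_{\mathcal C}z_t+B_{\mathcal C}v_t$, $t\ge0$, with

$$x_{\mathcal C}-z_0\in\mathcal E_{\mathcal C},\quad z_t\in\bar{\mathcal X}_{\mathcal C},\quad v_t\in\bar{\mathcal U}_{\mathcal C},\quad z_{N_{\rm p}}\in\mathcal Z_{\mathcal C},\tag{3}$$

whose offsets $c_t:=v_t-K_{\mathcal C}z_t$ vanish for $t\ge N_{\rm p}$. The *optimal plan* is the unique minimizer of

$$\sum_{t<N_{\rm p}}\ell_{\mathcal C}(z_t,v_t)+\|z_{N_{\rm p}}\|^2_{P_{\mathcal C}}=\|z_0\|^2_{P_{\mathcal C}}+\sum_t\|c_t\|^2_{\Theta_{\mathcal C}}.\tag{4}$$

Executing a plan means applying

$$u_{\mathcal C,t}=v_t+K_{\mathcal C}(x_{\mathcal C,t}-z_t)=K_{\mathcal C}x_{\mathcal C,t}+c_t.\tag{5}$$

For disturbances in $\mathcal W_{\mathcal C}$, the error $x_{\mathcal C,t}-z_t$ stays in $\mathcal E_{\mathcal C}$. Hence the constraints hold, and the *shifted plan* $(z_{t+1},v_{t+1})_{t\ge0}$ is a plan at the next state. If all clusters of a partition execute plans, the disturbances do lie in $\mathcal W_{\mathcal C}$, by induction. A partition is *feasible* at $x$ if each of its clusters has a plan.

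**Remark 1.** If $\{z:\|z\|_{P_{\mathcal C}}\le\|x_{\mathcal C}\|_{P_{\mathcal C}}\}\subseteq\mathcal Z_{\mathcal C}$, then the optimal plan exists and has $c\equiv0$. Indeed, the minimizer of $\|z_0\|_{P_{\mathcal C}}$ subject to $x_{\mathcal C}-z_0\in\mathcal E_{\mathcal C}$ lies in this ellipsoid. With $c\equiv0$ it is feasible and minimizes (4).

### C. Design Objectives

Fix an evaluation horizon $H\le\infty$. Let $J_H^{\mathcal P}(x)$ be the cost of the first $H$ stages when the clusters of $\mathcal P$ execute their optimal plans from $x$. Let $V_H(x)$ be the optimal centralized cost of $H$ stages under the constraints. The *loss* is $\mathcal R_H^{\mathcal P}=J_H^{\mathcal P}-V_H$.

**Definition 1.** A *mismatch function* for a network is a family of real-valued functions $\delta_{\mathcal C}$ such that, whenever $\mathcal P$ is feasible at $x$,

$$J_H^{\mathcal P}(x)\le V_H(x)+\Delta_{\mathcal P}(x),\qquad\Delta_{\mathcal P}(x):=\sum_{\mathcal C\in\mathcal P}\delta_{\mathcal C}(x_{\mathcal C}).\tag{6}$$

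It is a *sandwich* if $\delta_{\mathcal C}=\bar J_{\mathcal C}-\underline J_{\mathcal C}$, where $\sum_{\mathcal C\in\mathcal P}\underline J_{\mathcal C}(x_{\mathcal C})\le V_H(x)$ and $J_H^{\mathcal P}(x)\le\sum_{\mathcal C\in\mathcal P}\bar J_{\mathcal C}(x_{\mathcal C})$ for all such $\mathcal P$ and $x$.

These functions may depend on the whole model and need not be continuous.

**Definition 2.** The *local datum* $\mathcal D$ of a cluster consists of its agents' internal dynamics, constraints and weights, the sets $\mathcal W_{\mathcal C},\mathcal E_{\mathcal C},\mathcal Z_{\mathcal C}$, the horizon $N_{\rm p}$, and a state $x_{\mathcal C}$ that admits a plan. A *local rule* is a map $\mathcal D\mapsto\delta(\mathcal D)\in\mathbb R$ that yields a mismatch function on every network.

The mismatch of [1] is

$$\big(\sqrt{\Phi_{\mathcal C}}+\sqrt{\Gamma_{\mathcal C}}\big)^2-\sum_{i\in\mathcal C}J_i^{\min}(x_i),\qquad\Gamma_{\mathcal C}=N_{\rm p}\max_{e\in\mathcal E_{\mathcal C}}\ell_{\mathcal C}(e,K_{\mathcal C}e).\tag{7}$$

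Here $\Phi_{\mathcal C}$ is the cost (4) of a candidate plan. We take the optimal plan, which makes (7) smallest. The term $J_i^{\min}$ is the least $N_{\rm p}$-stage cost of agent $i$ when it also chooses its disturbances from $\mathcal W_{\{i\}}$. This set is determined by the datum of any cluster containing $i$.

Theorem 1 of [1] is stated relative to centralized MPC, but its proof gives (6) with $H=N_{\rm p}$. Thus (7) is both a local rule and a sandwich. We ask how small a certificate of each kind can be.

## III. Lower Bounds on the Mismatch Function

### A. Local Rules

For a datum $\mathcal D$, let $J_{\mathcal C}(\mathbf w)$ be the $H$-stage cost of executing the optimal plan under a disturbance sequence $\mathbf w$ in $\mathcal W_{\mathcal C}$. For finite $H$, let $V_{\mathcal C}^\circ$ be the least $H$-stage cost of (2) over all inputs and all such sequences, subject to the state and input constraints. Put

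$$\delta^\circ(\mathcal D)=\max_{\mathbf w}J_{\mathcal C}(\mathbf w)-V^\circ_{\mathcal C}.\tag{8}$$

Both extrema are attained, by compactness. Formula (8) compares the worst disturbance with the best one, which may look wasteful. However, a single neighbor can produce both.

**Theorem 1.** *For finite $H$, the map $\delta^\circ$ is a local rule, and every local rule satisfies $\delta(\mathcal D)\ge\delta^\circ(\mathcal D)$ for all $\mathcal D$. For $H=\infty$, no local rule exists.*

*Proof.* Every constraint-satisfying network trajectory produces disturbances in $\mathcal W_{\mathcal C}$. Hence $J_H^{\mathcal P}\le\sum_{\mathcal C}\max_{\mathbf w}J_{\mathcal C}(\mathbf w)$ and $V_H\ge\sum_{\mathcal C}V_{\mathcal C}^\circ$, so $\delta^\circ$ is a local rule.

For the converse, fix $\mathcal D$. If $\mathcal W_{\mathcal C}=\{0\}$, the cluster alone is a network with loss $\delta^\circ(\mathcal D)$. Otherwise, $\mathcal W_{\mathcal C}$ is a polytope with $0$ in its relative interior. Write $\mathcal W_{\mathcal C}=\Pi\,\mathcal U_0$, where $\Pi$ is injective and $\mathcal U_0$ is a polytope with $0$ in its interior.

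*The network.* Take $M$ copies of the cluster and one hub agent. The hub has input $u_0\in\mathcal U_0$, and every copy receives $w_{\mathcal C}=\Pi u_0$. For an integer $T\ge1$, the hub has state $(r_0,\dots,r_{T-1},\xi,\zeta)$, identity weights, and dynamics

$$r_t^+=r_{t+1}\quad(r_T:=0),\qquad\xi^+=u_0-r_0,\qquad\zeta^+=\frac1M\sum_{m=1}^M\Lambda x_{\mathcal C}^{(m)}.$$

Here $\Lambda$ is the coordinate projection onto the agents whose block row of $\Pi$ is nonzero. The state $\zeta$ serves only to make the graph undirected. The hub's constraints are $r_t\in2\mathcal U_0$, $\xi\in\mathcal U_0\oplus(-2\mathcal U_0)$ and $\zeta\in2\mathcal X_{\mathcal C}$. Every input in $\mathcal U_0$ preserves them as long as the copies satisfy theirs.

The hub's LQR law is $u_0=r_0/2$, and its Riccati matrix is diagonal. By convexity, its disturbance set is $\{0\}\times\Lambda\mathcal X_{\mathcal C}$ for every $M$. Take this set as $\mathcal E_0$, and the whole tightened state set as $\mathcal Z_0$. Assumption 1 then holds, with the hub and the copies as the admissible clusters. The network is stabilized by $u_0=0$ and the gains $K_{\mathcal C}$. Each copy has datum $\mathcal D$.

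Given $w_t=\Pi\omega_t$ with $\omega_t\in\mathcal U_0$ for $t<T$, initialize the hub at $r_t=2\omega_t$, $\xi=0$, $\zeta=0$. Its datum $\mathcal D_0$ does not depend on $M$. Its optimal plan starts at this state and has $c\equiv0$, so it applies $\omega_0,\dots,\omega_{T-1},0,\dots$. Therefore $J_H^{\mathcal P}\ge MJ_{\mathcal C}(\mathbf w)$.

*Finite horizon.* Let $T=H$, and let $\mathbf w$ maximize $J_{\mathcal C}$. A centralized controller can use $u_0$ to generate the disturbance that attains $V^\circ_{\mathcal C}$, and give every copy the corresponding input. The hub's cost $b$ on this trajectory is independent of $M$. Thus (6) yields

$$MJ_{\mathcal C}(\mathbf w)\le MV^\circ_{\mathcal C}+b+M\delta(\mathcal D)+\delta(\mathcal D_0).$$

Divide by $M$ and let $M\to\infty$.

*Infinite horizon.* Take any datum with $\mathcal W_{\mathcal C}\ne\{0\}$. Let the centralized controller set $u_0=0$ and let the copies execute their plans. All costs on this trajectory are finite. The same limit gives $\delta(\mathcal D)\ge J_{\mathcal C}(\mathbf w)-J_{\mathcal C}(\mathbf 0)$ for every finitely supported $\mathbf w$.

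Choose $w_t=\bar w\ne0$ for $t<T$. By (2), the stage costs at $t$ and $t+1$ then sum to at least a fixed positive constant for every $t<T$. So $J_{\mathcal C}(\mathbf w)\to\infty$ as $T\to\infty$, which contradicts $\delta(\mathcal D)\in\mathbb R$. ∎

**Remark 2.** The function $J_{\mathcal C}$ is convex, and $V^\circ_{\mathcal C}\le J_{\mathcal C}(\mathbf 0)$. Every finite-horizon local rule is therefore at least $\max_{\mathbf w}\nabla J_{\mathcal C}(\mathbf 0)^\top\mathbf w$, a term linear in the size of the disturbance set. For rules that scale proportionally with the cost weights, as (7) does, two clusters suffice in the proof: take $M=1$ and let the hub's weights tend to zero.

### B. Certificates That Use the Whole Model

For $\sigma\in\{-1,1\}^{\mathcal P}$, let $\sigma x$ have cluster components $\sigma_{\mathcal C}x_{\mathcal C}$. The next proof adapts the classical alternating-sum argument for approximation by sums of functions of fewer variables [12].

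**Theorem 2.** *Suppose $\mathcal P$ is feasible with finite cost at every $\sigma x$. Every mismatch function satisfies*

$$\Delta^{\rm e}_{\mathcal P}(x)\ge\Delta_{\mathcal P}^{\min}(x):=\max_\sigma\,(\mathcal R_H^{\mathcal P})^{\rm e}(\sigma x),\tag{9}$$

*and every sandwich satisfies*

$$\Delta^{\rm e}_{\mathcal P}(x)\ge\max_\sigma\,(J_H^{\mathcal P})^{\rm e}(\sigma x)-\min_\sigma V_H^{\rm e}(\sigma x).\tag{10}$$

*Suppose also that $J_H^{\mathcal P}$ and $V_H$ are even on the points $\sigma x$, and that the costs of all partitions are bounded on their feasible sets. Then each bound is attained by a certificate of its class, chosen for this $\mathcal P$ and $x$.*

*Proof.* Any sum $f(x)=\sum_{\mathcal C\in\mathcal P}f_{\mathcal C}(x_{\mathcal C})$ satisfies $f^{\rm e}(\sigma x)=f^{\rm e}(x)$. Applying this to $\Delta_{\mathcal P}$ gives (9). Applying it to $\sum\bar J_{\mathcal C}$ and $\sum\underline J_{\mathcal C}$, with a separate $\sigma$ for each, gives (10).

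For attainment, let $b$ bound all the costs. Set $\delta_{\mathcal C}(\pm x_{\mathcal C})=\Delta_{\mathcal P}^{\min}(x)/|\mathcal P|$ for $\mathcal C\in\mathcal P$, and use the value $b$ for every other cluster or argument. For the sandwich, set

$$\bar J_{\mathcal C}(\pm x_{\mathcal C})=\max_\sigma J_H^{\mathcal P}(\sigma x)/|\mathcal P|,\qquad\underline J_{\mathcal C}(\pm x_{\mathcal C})=\min_\sigma V_H(\sigma x)/|\mathcal P|,$$

and use $b$ and $-b$, respectively, elsewhere. The required inequalities hold by construction for $\mathcal P$ at the points $\sigma x$. In all other cases, the upper sums are at least $b$ and the lower sum is at most $0$. ∎

Bound (9) is a maximum of differences, whereas (10) is a maximum minus a minimum. Under weak coupling they have different orders.

**Assumption 2.** The model is $[A\ B]=[A^0\ B^0]+s[A^1\ B^1]$, where $(A^0,B^0)$ is stabilizable and block diagonal over the agents. The graph, weights, constraints, admissible clusters and $N_{\rm p}$ are fixed. For all small $s>0$, each $\mathcal E_{\mathcal C}$ has radius $O(s)$, and each $\mathcal Z_{\mathcal C}$ contains a fixed ball around $0$.

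Minimal invariant error sets and small sublevel sets of $\|z\|_{P_{\mathcal C}}$ meet the last requirement. Estimates $O(\cdot)$ in $s$ refer to $s\to0$, with constants that may depend on the network, including on $N$. Write $K_{\mathcal P}=\operatorname{blkdiag}_{\mathcal C\in\mathcal P}K_{\mathcal C}$ and $F_{\mathcal P}=A+BK_{\mathcal P}$. The expansions below are those of the classical weak-coupling method [4].

**Lemma 1.** *Under Assumption 2, the following hold for small $s$.*

*(a) We have $P=P^0+sP^1+O(s^2)$, where, with $Y=A^1+B^1K^0$ and superscript $0$ marking values at $s=0$,*

$$P^1=F^{0\top}P^1F^0+F^{0\top}P^0Y+Y^\top P^0F^0.\tag{11}$$

*(b) The matrix $G_{\mathcal C}:=I_{\mathcal C}K_{\mathcal C}-KI_{\mathcal C}$ is $O(s)$. Its block row $j$ is $O(s^2)$ if $\mathcal N_j\cap\mathcal C=\emptyset$.*

*(c) There is a fixed ball $\mathcal B$ around $0$ on which all partitions are feasible, all optimal plans have $c\equiv0$, and*

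$$\mathcal R_\infty^{\mathcal P}(x)=\sum_{t\ge0}\|(K_{\mathcal P}-K)F_{\mathcal P}^tx\|_\Theta^2=O(s^2)\|x\|^2.\tag{12}$$

*Proof.* The linearization of the Riccati equation at $s=0$ is the invertible map $X\mapsto X-F^{0\top}XF^0$. So $P$ and $K=K^0+sK^1+O(s^2)$ are smooth in $s$. Differentiating $P=Q+K^\top RK+F^\top PF$ and $RK+B^\top PF=0$ gives (11) and

$$\Theta^0K^1=-(B^{1\top}P^0F^0+B^{0\top}P^1F^0+B^{0\top}P^0Y).$$

All zeroth-order matrices are block diagonal, so both equations decouple into blocks $(i,j)$. Thus $K^1_{ij}=0$ unless $i=j$ or $i\in\mathcal N_j$. Moreover, the first-order term of $K_{\mathcal C}$ is the principal submatrix of $K^1$ on $\mathcal C$. This proves (b).

For (c), Remark 1 gives $c\equiv0$ on a fixed ball. The matrices $F$ and $F_{\mathcal P}$ tend to the Schur matrix $F^0$. After shrinking the ball, the centralized LQR therefore satisfies the constraints, so $V_\infty(x)=\|x\|_P^2$. Summing the Riccati identity

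$$\ell(x,u)+\|x^+\|_P^2-\|x\|_P^2=\|u-Kx\|_\Theta^2\tag{13}$$

along the clustered trajectory gives (12). ∎

**Corollary 1.** *Let Assumption 2 hold, and let $\mathcal P$ separate two agents $i,j$ with $P^1_{ij}\ne0$. Let $H$ be infinite, or finite and sufficiently large. For almost every $x\in\mathcal B$ there is $\gamma>0$ such that, for all small $s$, every sandwich satisfies $\Delta^{\rm e}_{\mathcal P}(x)\ge\gamma s$.*

*Proof.* On $\mathcal B$ we have $J_H^{\mathcal P}(x)=x^\top S_Hx$, where $S_H$ is smooth in $s$ and block diagonal at $s=0$. By (12), $S_\infty=P+O(s^2)$. For finite $H$, we have $S_H=S_\infty-(F_{\mathcal P}^H)^\top S_\infty F_{\mathcal P}^H$. Hence the derivative $S_H^1$ at $s=0$ tends to $S^1_\infty=P^1$, and its $(i,j)$ block is nonzero for the stated horizons.

Let $\sigma$ reverse only the cluster $\mathcal C$ containing $i$. Since $V_H\le J_H^{\mathcal P}$, the right side of (10) is at least

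$$|J_H^{\mathcal P}(x)-J_H^{\mathcal P}(\sigma x)|=4s\,\big|x_{\mathcal C}^\top[S_H^1]_{\mathcal C,\mathcal N\setminus\mathcal C}\,x_{\mathcal N\setminus\mathcal C}\big|+O(s^2).$$

The bilinear form is nonzero, so it vanishes only on a null set. ∎

## IV. Dynamic Clustering With a Second-Order Mismatch

The cross terms behind Corollary 1 occur in both the clustered and the centralized cost, and cancel in the loss. We therefore keep them in both cost bounds and make only the difference separable. As in [1], the lower bound is common to all partitions, so it never has to be evaluated.

### A. The Lower Bound

Let $\operatorname{sl}(u,x^+)=\operatorname{col}(\mathbf 1-C_{\rm u}u,\ \mathbf 1-C_{\rm x}x^+)$ collect the slacks of all agents' constraints. Consider multipliers $\mu_k=\operatorname{col}(\mu_k^{\rm u},\mu_k^{\rm x})\ge0$ that vanish for $k\ge N_{\rm p}$. Starting from $g_k=0$ and $h_k=0$ for $k\ge N_{\rm p}$, define

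$$\begin{aligned}p_k&=g_{k+1}+C_{\rm x}^\top\mu_k^{\rm x},&q_k&=C_{\rm u}^\top\mu_k^{\rm u}+B^\top p_k,\\ g_k&=K^\top q_k+A^\top p_k,&h_k&=h_{k+1}-\|q_k\|^2_{\Theta^{-1}}-2\,\mathbf 1^\top\mu_k.\end{aligned}$$

Put $L_k(x)=\|x\|_P^2+2g_k^\top x+h_k$ and $\varphi_k(\mu)=-\Theta^{-1}q_k$. The map $\varphi_k$ is linear.

**Lemma 2.** *For all $x$, $u$ and $x^+=Ax+Bu$,*

$$\ell(x,u)+L_{k+1}(x^+)-L_k(x)=\|u-Kx-\varphi_k(\mu)\|_\Theta^2+2\mu_k^\top\operatorname{sl}(u,x^+).\tag{14}$$

*Moreover, $L_0\le V_\infty$.*

*Proof.* The recursion gives $p_k^\top x^++\mu_k^{{\rm u}\top}C_{\rm u}u=q_k^\top(u-Kx)+g_k^\top x$. Add twice this equation to (13) and complete the square to obtain (14). Along a constraint-satisfying trajectory of finite cost, the right side of (14) is nonnegative and $L_k(x(k))\to0$. Summation proves the last claim. ∎

This is weak duality, whose use with tightened constraints follows [8]. The multipliers belong to individual agents. Writing $\mu_{\mathcal C}$ for those of $\mathcal C$, padded with zeros where needed, we have $\mu=\sum_{\mathcal C\in\mathcal P}\mu_{\mathcal C}$ for every partition.

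A cluster obtains multipliers from its optimal plan as follows. Fix $z_0$ at its optimal value and minimize (4) subject only to $v_t\in\bar{\mathcal U}_{\mathcal C}$ and $z_{t+1}\in\bar{\mathcal X}_{\mathcal C}$ for $t<N_{\rm p}$. These are the original linear constraints with smaller right-hand sides. Let $2\mu_{\mathcal C}$ be the Karush–Kuhn–Tucker multiplier of least norm.

We call the optimal plan *regular* if it also solves this relaxed problem. This holds if $z_{N_{\rm p}}\in\operatorname{int}\mathcal Z_{\mathcal C}$. It also holds if $c\equiv0$, in which case $\mu_{\mathcal C}=0$. A regular plan minimizes the Lagrangian of the relaxed problem. Summing (14) for the isolated cluster then shows that

$$c_t=\varphi_t^{\mathcal C}(\mu_{\mathcal C}),\tag{15}$$

where $\varphi^{\mathcal C}$ is defined like $\varphi$ from the cluster matrices.

### B. The Cluster Mismatch Function

Fix $\epsilon\in(0,1)$ and $\kappa>0$. For a vector $\psi$ of the size of the network input, define

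$$\|\psi\|_{\mathcal C}^2=\sum_{j\in\mathcal N}\frac{\|(\Theta^{1/2}\psi)_j\|^2}{\alpha_{j\mathcal C}},\qquad\alpha_{j\mathcal C}=(1-\epsilon)\frac{|\mathcal N_j\cap\mathcal C|}{d}+\epsilon\frac{|\mathcal C|}N.$$

Every partition has $\sum_{\mathcal C\in\mathcal P}\alpha_{j\mathcal C}\le1$. The Cauchy–Schwarz inequality in each block $j$ therefore gives

$$\Big\|\sum_{\mathcal C\in\mathcal P}\psi_{\mathcal C}\Big\|_\Theta^2\le\sum_{\mathcal C\in\mathcal P}\|\psi_{\mathcal C}\|_{\mathcal C}^2.\tag{16}$$

Given any plan at time $k$, let $(\bar x_t,\bar u_t)$ be its undisturbed execution from the measured state:

$$\bar x_0=x_{\mathcal C},\qquad\bar x_{t+1}=F_{\mathcal C}\bar x_t+B_{\mathcal C}c_t,\qquad\bar u_t=K_{\mathcal C}\bar x_t+c_t.$$

Define

$$\begin{aligned}\psi_{\mathcal C,t}&=I_{\mathcal C}\bar u_t-KI_{\mathcal C}\bar x_t-\varphi_{k+t}(\mu_{\mathcal C}),\\ o_{\mathcal C,t}&=d\sum_{i\in\mathcal C}\ \sum_{j\in\mathcal N_i\setminus\mathcal C}\|A_{ji}\bar x_{i,t}+B_{ji}\bar u_{i,t}\|^2,\\ a_{\mathcal C,t}&=\mu_{\mathcal C,k+t}^\top\max_{e,e'\in\mathcal E_{\mathcal C}}\operatorname{sl}_{\mathcal C}(v_t+K_{\mathcal C}e,\ z_{t+1}+e'),\end{aligned}$$

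where the maximum is entrywise. The first quantity is the cluster's share of the input residual in (14). The second measures the disturbance it sends to other clusters, and the third prices its unused constraint margin. The new mismatch is

$$\delta_{\mathcal C}=2\sum_{t\ge0}a_{\mathcal C,t}+D_{\mathcal C},\qquad D_{\mathcal C}=\sum_{t\ge0}(1+\epsilon)^t\big(\|\psi_{\mathcal C,t}\|_{\mathcal C}^2+\kappa\,o_{\mathcal C,t}\big).\tag{17}$$

All terms are nonnegative. The term $D_{\mathcal C}$ is a quadratic form in the cluster's state, offsets and remaining multipliers, and its matrix is computed offline. For $c\equiv0$ and $\mu_{\mathcal C}=0$, write $D_{\mathcal C}=x_{\mathcal C}^\top\Omega_{\mathcal C}x_{\mathcal C}$. The following small-gain condition is checked once per cluster.

**Assumption 3.** Every admissible cluster satisfies $(1+\epsilon)\rho(F_{\mathcal C})^2<1$ and $(1+1/\epsilon)\Omega_{\mathcal C}\preceq\kappa I$.

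The next proof uses the cancellation of supply rates familiar from interconnected dissipative systems [13].

**Lemma 3.** *Let Assumption 3 hold. Suppose that at time $k$ the clusters of $\mathcal P$ execute one step of arbitrary plans. Let $\delta_{\mathcal C}^+$ be the value of (17) for the shifted plan at $x^+_{\mathcal C}$ and time $k+1$. Then*

$$L_{k+1}(x^+)+\sum_{\mathcal C\in\mathcal P}\delta_{\mathcal C}^+\le L_k(x)+\sum_{\mathcal C\in\mathcal P}\delta_{\mathcal C}-\ell(x,u).\tag{18}$$

*Proof.* The new undisturbed prediction is $\bar x_{t+1}+F_{\mathcal C}^tw_{\mathcal C}$. The triangle inequality in the weighted sequence norm gives

$$\sqrt{D_{\mathcal C}^+}\le\sqrt{\frac{D_{\mathcal C}-\|\psi_{\mathcal C,0}\|_{\mathcal C}^2-\kappa o_{\mathcal C,0}}{1+\epsilon}}+\|w_{\mathcal C}\|_{\Omega_{\mathcal C}}.$$

Using $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$ and Assumption 3, we get

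$$D_{\mathcal C}^+\le D_{\mathcal C}-\|\psi_{\mathcal C,0}\|_{\mathcal C}^2+\kappa\big(\|w_{\mathcal C}\|^2-o_{\mathcal C,0}\big).$$

Each agent receives at most $d$ coupling terms, so $\sum_{\mathcal C}\|w_{\mathcal C}\|^2\le\sum_{\mathcal C}o_{\mathcal C,0}$. Also, $\sum_{\mathcal C}\psi_{\mathcal C,0}=u-Kx-\varphi_k(\mu)$. By (16), the sum of the $D_{\mathcal C}$ therefore decreases by at least the first term on the right of (14).

Shifting removes $2a_{\mathcal C,0}$ from the first sum in (17). The errors $x_{\mathcal C}-z_0$ and $x_{\mathcal C}^+-z_1$ lie in $\mathcal E_{\mathcal C}$, so $\sum_{\mathcal C}a_{\mathcal C,0}\ge\mu_k^\top\operatorname{sl}(u,x^+)$. This covers the second term of (14), and (18) follows. ∎

### C. Switching Criterion

Let $f(\mathcal P)=\sum_{\mathcal C\in\mathcal P}f_{\rm com}(\mathcal C)$ be a communication penalty, with minimum $f_{\min}$ over all partitions. We use the selection rule of [1] with the mismatch (17). The one further change is that a cluster executes the candidate it was evaluated on.

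> **Algorithm 1: Dynamic clustering**
>
> *Initialize.* Choose $\mathcal P_{\rm ini}$ feasible at $x(0)$. Its clusters compute their optimal plans and multipliers. Each agent stores its part of $\mu$, which remains fixed.
>
> For $k=0,1,\dots$:
> 1. Each admissible cluster takes as candidates its optimal plan, if one exists, and its shifted plan, if it was active at time $k-1$.
> 2. It keeps a candidate with the least value $\delta_{\mathcal C}(k)$ of (17), and sets $\delta_{\mathcal C}(k)=\infty$ if there is none.
> 3. Select $\mathcal P(k)$ minimizing $\sum_{\mathcal C\in\mathcal P}\delta_{\mathcal C}(k)+f(\mathcal P)$.
> 4. The selected clusters execute one step of their plans.

### D. Theoretical Guarantees

*1) Predicted performance.* In this subsection, $\delta_{\mathcal C}(x_{\mathcal C})$ denotes (17) at $k=0$ for the optimal plan and its own multipliers, and $\Delta_{\mathcal P}$ is the corresponding sum.

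**Theorem 3.** *(a) Under Assumption 3, $\delta$ is a mismatch function for $H=\infty$.*

*(b) Let Assumption 2 hold and take $\epsilon=\kappa=\sqrt s$. For small $s$, Assumption 3 holds, and for all $\mathcal P$ and $x\in\mathcal B$,*

$$\Delta_{\mathcal P}(x)\le d\,\Delta_{\mathcal P}^{\min}(x)+O(s^{5/2})\|x\|^2=O(s^2)\|x\|^2,\tag{19}$$

*where $\Delta^{\min}_{\mathcal P}$ is the lower bound (9) for $H=\infty$.*

*(c) In the setting of (b), at every state whose optimal plan is regular,*

$$\delta_{\mathcal C}(x_{\mathcal C})=2\sum_{t<N_{\rm p}}a_{\mathcal C,t}+O(s^{3/2})(\|x_{\mathcal C}\|+\|\mu_{\mathcal C}\|)^2,\qquad a_{\mathcal C,t}=O(s)\|\mu_{\mathcal C}\|.\tag{20}$$

*Proof.* (a) Iterate (18), keeping the partition and shifting the plans. For $k\ge N_{\rm p}$, both $L_k$ and the mismatches are nonnegative. Hence $J_\infty^{\mathcal P}(x)\le L_0(x)+\Delta_{\mathcal P}(x)$, and Lemma 2 gives (6).

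(b) There is $\theta<1$, independent of $s$, such that $F_{\mathcal C}^t$ and $F_{\mathcal P}^t$ are $O(\theta^t)$. Since $F_{\mathcal P}I_{\mathcal C}-I_{\mathcal C}F_{\mathcal C}=O(s)$, telescoping and a slight increase of $\theta$ give $F_{\mathcal P}^tI_{\mathcal C}-I_{\mathcal C}F_{\mathcal C}^t=O(s\theta^t)$. By (12),

$$\mathcal R_\infty^{\mathcal P}(I_{\mathcal C}x_{\mathcal C})=\sum_t\|G_{\mathcal C}F_{\mathcal C}^tx_{\mathcal C}\|_\Theta^2+O(s^3)\|x_{\mathcal C}\|^2.$$

On $\mathcal B$ we have $c\equiv0$ and $\mu_{\mathcal C}=0$, so $\psi_{\mathcal C,t}=G_{\mathcal C}F_{\mathcal C}^tx_{\mathcal C}$. If $\mathcal N_j$ meets $\mathcal C$, then $1/\alpha_{j\mathcal C}\le d/(1-\epsilon)$. Otherwise $1/\alpha_{j\mathcal C}\le N/\epsilon$, and block row $j$ of $\Theta^{1/2}G_{\mathcal C}$ is $O(s^2)$. The latter follows from Lemma 1(b), because $\Theta^{1/2}$ is block diagonal up to $O(s)$. Thus

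$$\|G_{\mathcal C}y\|_{\mathcal C}^2\le\frac d{1-\epsilon}\|G_{\mathcal C}y\|_\Theta^2+O(s^4/\epsilon)\|y\|^2.$$

Furthermore, $o_{\mathcal C,t}=O(s^2\theta^{2t})\|x_{\mathcal C}\|^2$ and $\sum_t((1+\epsilon)^t-1)\theta^{2t}=O(\epsilon)$. Substitution into (17) yields

$$\delta_{\mathcal C}(x_{\mathcal C})=x_{\mathcal C}^\top\Omega_{\mathcal C}x_{\mathcal C}\le d\,\mathcal R_\infty^{\mathcal P}(I_{\mathcal C}x_{\mathcal C})+O(s^{5/2})\|x_{\mathcal C}\|^2.$$

The same estimates give $\Omega_{\mathcal C}=O(s^2)$, which implies Assumption 3 for small $s$.

The loss is a quadratic form on $\mathcal B$. Its average over the points $\sigma x$ is therefore $\sum_{\mathcal C}\mathcal R_\infty^{\mathcal P}(I_{\mathcal C}x_{\mathcal C})$. This average is at most $\Delta^{\min}_{\mathcal P}(x)$, which proves (19).

(c) By (15),

$$\psi_{\mathcal C,t}=G_{\mathcal C}\bar x_t+I_{\mathcal C}\varphi_t^{\mathcal C}(\mu_{\mathcal C})-\varphi_t(\mu_{\mathcal C}).$$

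The last two maps are smooth in $s$, agree at $s=0$, and vanish for $t\ge N_{\rm p}$. So $\psi_{\mathcal C,t}$ and $\sqrt{o_{\mathcal C,t}}$ are $O(s\theta^t)(\|x_{\mathcal C}\|+\|\mu_{\mathcal C}\|)$. With $1/\alpha_{j\mathcal C}\le N/\epsilon$, this bounds $D_{\mathcal C}$ as claimed. A positive multiplier belongs to an active tightened constraint. The largest slack of that constraint over the tube is at most a constant times the diameter of $\mathcal E_{\mathcal C}$, which is $O(s)$. ∎

*2) Recursive feasibility and closed-loop performance.* The descent in (18) involves the real stage cost, so it also bounds the realized cost under switching.

**Theorem 4.** *Let Assumption 3 hold, and let $\mathcal P_{\rm ini}$ be feasible at $x(0)$. Algorithm 1 is recursively feasible, satisfies the constraints, and achieves*

$$\sum_{k=0}^\infty\ell(x(k),u(k))\le V_\infty(x(0))+\Delta_{\mathcal P_{\rm ini}}(x(0))+f(\mathcal P_{\rm ini})-f_{\min}.\tag{21}$$

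*Moreover, $x(k)\to0$, and $f(\mathcal P(k))=f_{\min}$ for all large $k$.*

*Proof.* The previous partition with its shifted plans is always a finite-valued competitor. This gives feasibility and constraint satisfaction. Following the comparison argument of [1], put

$$\mathcal G(k)=L_k(x(k))+\sum_{\mathcal C\in\mathcal P(k)}\delta_{\mathcal C}(k)+f(\mathcal P(k)).$$

Lemma 3 and the selection rule give $\mathcal G(k+1)\le\mathcal G(k)-\ell(x(k),u(k))$. We also have $\mathcal G(0)\le L_0(x(0))+\Delta_{\mathcal P_{\rm ini}}(x(0))+f(\mathcal P_{\rm ini})$, and $\mathcal G(k)\ge f_{\min}$ for $k\ge N_{\rm p}$. The total cost is therefore finite, so $x(k)\to0$, and Lemma 2 gives (21).

By Remark 1, every admissible cluster eventually has a candidate with $c\equiv0$. For large $k$ the remaining multipliers vanish, so $\delta_{\mathcal C}(k)\le\|x_{\mathcal C}(k)\|^2_{\Omega_{\mathcal C}}\to0$. Hence $f(\mathcal P(k))\to f_{\min}$, and $f$ takes finitely many values. ∎

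**Corollary 2.** *In Theorem 4, suppose the algorithm starts centralized, with $\mathcal E_{\mathcal N}=\{0\}$ and a regular optimal plan. Then its infinite-horizon cost exceeds the centralized optimum by at most $f(\{\mathcal N\})-f_{\min}$, the communication penalty that it eventually saves.*

*Proof.* For the cluster $\mathcal N$, we have $\psi=0$ by (15), and $o=0$ because there are no outside agents. Complementary slackness gives $a=0$. ∎

## V. Examples

### A. Tightness of the Original Bound

Let $H=N_{\rm p}\ge2$ and $0<s<1$. Consider one agent whose input has no effect, with state $(\xi,r_1,\dots,r_{H-1})$ and dynamics

$$\xi^+=r_1+w,\qquad r_t^+=r_{t+1},\qquad r_H:=0.$$

Take $|\xi|\le3$, $|r_t|\le2$, $Q=\operatorname{diag}(1,\tau I)$, $\mathcal W=\mathcal E=[-s,s]\times\{0\}$ and $\mathcal Z=\bar{\mathcal X}$.

At $\xi=1+s$ and $r_t=1$, the optimal plan has nominal $\xi_t=1$ for $t<H$, and $z_H=0$. Hence, as $\tau\to0$,

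$$\Phi=H+O(\tau),\qquad\Gamma=Hs^2,\qquad J^{\min}=(1+s)^2+(H-1)(1-s)^2+O(\tau).$$

The mismatch (7) is thus $4(H-1)s+O(\tau)$, while $\delta^\circ=4(H-1)s$.

Embed this datum in the network of Theorem 1, and let first $M\to\infty$ and then $\tau\to0$. The ratio of the loss to the total mismatch (7) tends to one. So (6) fails if (7) is multiplied by any constant smaller than one.

### B. The Spring–Damper Network

The network of [1] has sampling time $T_{\rm s}$, masses $m_i$, ground stiffnesses $k_i$ and ground damping coefficients $b_i$. Its matrices have the form required by Assumption 2, with $B^1=0$ and

$$A^0_{ii}=\begin{bmatrix}1&T_{\rm s}\\-T_{\rm s}k_i/m_i&1-T_{\rm s}b_i/m_i\end{bmatrix},\qquad B_{ii}=\begin{bmatrix}0\\T_{\rm s}/m_i\end{bmatrix},\qquad A^1_{ij}=B_{ii}\eta_{ij}^\top.$$

The vector $\eta_{ij}=\eta_{ji}\ne0$ holds the stiffness and damping of edge $ij$.

**Lemma 4.** *If $\det A^0_{ii}>0$ for all $i$, then $P^1_{ij}\ne0$ on every edge.*

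*Proof.* Let $K_i$ be the $i$th diagonal block of $K^0$, and let $y=(-T_{\rm s},1)^\top$. The vector $A^0_{ii}y=(0,\det A^0_{ii})^\top$ is a positive multiple of $B_{ii}$. The formula $K=-\Theta^{-1}B^\top PA$ therefore gives $K_iy<0$ for every $i$.

Suppose $P^1_{ij}=0$, and write $\eta=\eta_{ij}$. By (11) and $B^\top PF=-RK$,

$$R_iK_i^\top\eta^\top+R_j\,\eta K_j=0.$$

Right multiplication by $y$ shows that $\eta^\top y\ne0$. A further left multiplication by $y^\top$ gives $(R_iK_iy+R_jK_jy)\,\eta^\top y=0$, a contradiction. ∎

The parameters of [1] satisfy $T_{\rm s}b_i/m_i<0.31$, so the lemma applies. The graph is connected, so every noncentralized partition cuts an edge. Choose the tube ingredients as in Assumption 2. For every such partition and almost every $x\in\mathcal B$, each infinite-horizon sandwich then overestimates the loss by a factor of order at least $1/s$ at $x$ or at $-x$. The mismatch (17) is $O(s^2)$ there.

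### C. Sharpness of the New Mismatch

On any $d$-regular graph, let $x_i=(\xi_i,r_i)$ and

$$\xi_i^+=r_i+u_i+s\sum_{j\in\mathcal N_i}\xi_j,\qquad r_i^+=0.\tag{22}$$

Take unit weights, $|\xi_i|\le1$, $|r_i|\le5$, $|u_i|\le5$ and $N_{\rm p}\ge2$. Let $\mathcal P$ consist of singletons, and put $\beta=ds\le1/2$. The local LQR law is $u_i=-r_i/2$. Assumptions 1 and 2 hold with $\mathcal E_i=[-\beta,\beta]\times\{0\}$ and $\mathcal Z_i=\{|\xi_i|\le1-\beta,\ |r_i|\le1\}$.

**Theorem 5.** *Consider (22) with $H=\infty$ and small $s$.*

*(a) There are fixed states $x^1,\dots,x^N\in\mathcal B$, with $\Delta^{\min}_{\mathcal P}(x^i)$ of exact order $s^2$, such that every mismatch function satisfies*

$$\Delta_{\mathcal P}^{\rm e}(x^i)\ge\big(d-O(s^2)\big)\,\Delta_{\mathcal P}^{\min}(x^i)$$

*for some $i$. Thus no mismatch function achieves (19) with a constant smaller than $d$.*

*(b) Let $\hat x_i=(-1,4)$ for all $i$. The mismatch of Theorem 3(b) has $\Delta_{\mathcal P}(\hat x)=8Nds+O(s^{3/2})$. Consider any controller in which $u_i(0)$ is a function of $x_i(0)$, and which satisfies the constraints from every state at which $\mathcal P$ is feasible. Its cost from $\hat x$ is at least $V_\infty(\hat x)+8Nds$.*

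*Proof.* (a) For $r=0$, the clustered input vanishes and the dynamics are $\xi^+=s\mathsf A\xi+u$, where $\mathsf A$ is the adjacency matrix. Consider a mode of $s\mathsf A$ with eigenvalue $\lambda$. Its clustered cost coefficient is $1/(1-\lambda^2)$. The optimal coefficient solves $p=1+\lambda^2p/(1+p)$, so $p=1+\lambda^2/2+O(\lambda^4)$. On these states of $\mathcal B$, therefore,

$$\mathcal R^{\mathcal P}_\infty=\tfrac12s^2\|\mathsf A\xi\|^2+O(s^4).$$

Let $x^i$ have the single nonzero entry $\xi_i=\tau$, where $\tau>0$ is so small that $\sum_ix^i\in\mathcal B$. Then $\Delta_{\mathcal P}^{\min}(x^i)=\tfrac12d\tau^2s^2+O(s^4)$. Additivity and $\Delta_{\mathcal P}(0)\ge0$ give

$$\sum_i\Delta_{\mathcal P}^{\rm e}(x^i)=\Delta_{\mathcal P}^{\rm e}\Big(\sum_ix^i\Big)+(N-1)\Delta_{\mathcal P}(0)\ge\tfrac12Nd^2\tau^2s^2-O(s^4).$$

The largest term on the left satisfies the claim.

(b) At $x_i=(\pm1,4)$, the optimal plan has $z_0=(\pm(1-\beta),4)$, $v_0=-3-\beta$, $z_1=(1-\beta,0)$, $v_1=0$ and $z_2=0$. It is regular. Its only nonzero multiplier is $\mu=2+2\beta$, attached to the upper bound on $\xi$ at time one. The largest slack of that constraint over the tube is $2\beta$. So (20) gives $\delta_{\{i\}}=8\beta+O(s^{3/2})$.

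Now consider any controller as stated. An agent at $(-1,4)$ may have all its neighbors at $(1,4)$, so it must choose $u_i(0)\le-3-\beta$. From $\hat x$, it then pays at least

$$17+\min_{u\le-3-\beta}\big[u^2+(u+4-\beta)^2\big]=27+2\beta+5\beta^2.$$

The centralized inputs $u_i(0)=-3+\beta$ and $u_i(1)=-\beta$ satisfy the constraints and reach the origin at cost $27-6\beta+2\beta^2$ per agent. The difference is at least $8\beta$ per agent. ∎

In part (b), the new certificate agrees to first order with the loss of the best such decentralized controller, whether or not it is based on tubes.

## VI. Conclusion

We have identified two independent limits on the cluster mismatch of [1] for LQR-based tube controllers. With local model data, (8) is the least finite-horizon certificate relative to the centralized optimum. With separate upper and lower cost bounds, a first-order term remains on nondegenerate networks, even when the whole model is known.

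Bounding the loss directly avoids both limits. Under a small-gain condition, the resulting mismatch retains recursive feasibility and descent, and it bounds the infinite-horizon closed-loop cost. To leading order in the coupling, it is optimal near the origin up to the unavoidable factor $d$. Its constraint term is exact on the network (22).

The construction uses the centralized Riccati solution offline, and the remainder estimates are not shown to be uniform in the network size. It remains open whether the factor $d$ can be attained uniformly in $N$ using only the models of nearby agents.
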